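# Computing Strategy Polynomials: A Dichotomy for Prefix-Independent Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategy polynomial of a game on a finite graph records how often each move occurs in each winning strategy of minimal effort. For Büchi games, it is the semiring value of the fixed-point formula for the winning region. Since it can be exponentially large, we ask when it can be computed in time polynomial in the size of the game and of the result.

We answer this for all prefix-independent objectives, regular or not, on finite arenas that may contain uncoloured positions. Assuming P ≠ NP, such an algorithm exists if, and only if, the objective is positional for the player concerned and it can be decided in polynomial time whether that player wins. In this case the monomials can even be listed with polynomial delay in polynomial space. Prefix-independence cannot be dropped from this statement. If exponents are ignored, however, the same dichotomy holds for every objective.

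## 1 Introduction

In an infinite game on a finite graph, one player tries to enforce an objective against all behaviours of an opponent. A solver usually reports who wins and supplies one winning strategy. In verification and synthesis one often needs to know more: which alternatives exist, which moves they depend on, and which of them avoid unnecessary work.

Grädel, Lücking and Naaf [GLN21] approach these questions for Büchi games through the semiring semantics of fixed-point logic [DGNT21]. They give each edge its own indeterminate and evaluate the formula $\mathsf{win}_0(v)$ for the winning region in the semiring $\mathbb S^\infty[X]$ of absorptive polynomials. By their Sum-of-Strategies Theorem, the monomials of the result describe the *absorption-dominant* winning strategies [GT20], whose strategy trees use a minimal multiset of edges. These include all positional winning strategies, and they are *persistent* [MT02], that is, positional within each play. We call the result the *strategy polynomial*. Its description by strategies makes sense for every objective.

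Once this polynomial is known, many questions about the game can be answered in time polynomial in its size. This leaves the problem of obtaining it within such a bound. Naaf [Naa21] showed that least and greatest solutions of polynomial systems need only polynomially many semiring operations, but the operands can be far larger than the result. Suppose, for instance, that a chain of $k$ binary choices leads from a winning position $v$ back to $v$ without visiting a target. The first position of the chain has at least $2^k$ monomials, and all of them are absorbed at $v$.

We determine when the strategy polynomial can be computed in output-polynomial time, for all prefix-independent objectives on finite arenas with uncoloured positions allowed. Unless P = NP, this is possible exactly for the objectives that are positional and solvable in polynomial time (Theorem 4). For the polynomial without exponents, which lists the minimal sets of edges that suffice to win, we prove the same equivalence for arbitrary objectives. Among objectives that can be solved efficiently, positional determinacy is thus characterised by the complexity of strategy analysis. The proof has three parts.

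**The shape of minimal strategies.** For a prefix-independent positional objective, absorption-dominance depends only on the *set* of edges that a winning strategy uses. The condition is that, in the graph formed by these edges, no position at which the strategy makes two different choices is reachable from a cycle. The monomials are then the integer flows on such graphs. The flow equations are those known from Parikh images of grammars [Esp97].

**Listing the monomials.** For the same objectives, we arrange the monomials in a forest whose roots are the positional winning strategies. A solver for the objective suffices to traverse it with polynomial delay. The traversal is an instance of reverse search [AF96]. The roots are found by standard backtracking, as for paths and hyperpaths [RT75, NAP05].

**Hardness from memory.** If an objective is not positional, then in some arena the player needs two different moves at one position. We put a gadget at this position and obtain games for which it is NP-hard to decide whether a given short list of monomials is incomplete. The reduction uses a familiar device from enumeration complexity, in which a few known solutions absorb all inconsistent choices of literals [LLR80, GK99]. The obstacle here is that every move has its own indeterminate, so different choices normally cannot absorb each other. We show that any need for memory removes this obstacle.

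Finally, we examine the hypotheses of the algorithm. There is a positional safety objective, not prefix-independent, whose strategy polynomial is hard to compute. It also matters that all edges are tracked. Tracking fewer edges is proposed in [GLN21] as a way to save work, but with just two tracked edges the polynomial of a Büchi game is NP-hard to compute, even when it has at most three monomials.

## 2 Games, Strategies and Polynomials

Fix a possibly infinite set $C$ of colours, encoded as finite strings.

**Definition 1.** An *arena* $G=(V,V_0,V_1,E,\gamma)$ is a finite directed graph in which every position has a successor, with a partition $V=V_0\mathbin{\dot\cup}V_1$ between Players 0 and 1 and a partial colouring $\gamma$ of $V$ by $C$. Every cycle must contain a coloured position. An *objective* is a set $W\subseteq C^\omega$, and an infinite path is *winning* if its sequence of colours lies in $W$. The objective is *prefix-independent* if $cw\in W\Leftrightarrow w\in W$ for all $c\in C$ and $w\in C^\omega$.

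Partially coloured arenas are used, for example, in [Zie98]. In a Büchi game, an uncoloured position behaves like any position outside the target set.

As in [GLN21], a *strategy* $\mathsf S$ of Player 0 from $v$ is a tree of finite paths with root $v$. A node ending in $u$ is an *occurrence* of $u$. It has exactly one child if $u\in V_0$, and one child for every edge out of $u$ if $u\in V_1$. The strategy is *winning* if all its infinite branches, the *plays*, are winning.

The *profile* $\#\mathsf S\colon E\to\mathbb N\cup\{\infty\}$ counts how often each edge occurs in the tree. Profiles are ordered pointwise. The *support* $\operatorname{supp}\mathsf S$ is the set of edges that occur, and $\operatorname{Inf}\mathsf S$ is the set of edges that occur infinitely often. We say that $\mathsf S$ is *within* $F\subseteq E$ if $\operatorname{supp}\mathsf S\subseteq F$.

A strategy is *positional* if its support contains at most one edge out of each position in $V_0$, and *persistent* if this holds for each play separately. The objective $W$ is *positional* if, in every arena, Player 0 has a positional winning strategy from every position from which she has a winning strategy. Nothing is required of Player 1. We use three simple facts throughout.

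- **(F1)** The support of a strategy is itself an arena, and its strategies are strategies in $G$. So if $W$ is positional and Player 0 wins from $v$ within $F$, she does so positionally.
- **(F2)** A positional strategy from $v$ is the only strategy from $v$ within its support. Every infinite path from $v$ in the support is one of its plays.
- **(F3)** If $W$ is prefix-independent and $\mathsf S$ is winning, then the subtree at every node is winning. All but finitely many of these subtrees are within $\operatorname{Inf}\mathsf S$, because the finitely many occurrences of other edges have finitely many ancestors.

An element of $\mathbb S^\infty[X]$ is a sum of monomials with exponents in $\mathbb N\cup\{\infty\}$ and without coefficients. A monomial absorbs all monomials with pointwise larger exponents. By Dickson's Lemma, only finitely many monomials survive in any sum. Dropping exponents gives the semiring $\mathsf{PosBool}[X]$.

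**Definition 2.** The *strategy polynomial* and the *support polynomial* of $G$ at $v$ are
$$P_W(G,v)=\sum_{\mathsf S}\prod_{e\in E}X_e^{\#\mathsf S(e)}\in\mathbb S^\infty[X],\qquad B_W(G,v)=\sum_{\mathsf S}\prod_{e\in\operatorname{supp}\mathsf S}X_e\in\mathsf{PosBool}[X],$$
where $\mathsf S$ ranges over the winning strategies from $v$. We identify their monomials with the minimal profiles and the minimal supports of winning strategies, respectively. A winning strategy is *dominant* if its profile is a monomial of $P_W(G,v)$.

For the Büchi objective, $P_W(G,v)$ is the value of $\mathsf{win}_0(v)$ studied in [GLN21]. Dominance is defined there by comparison with all strategies, winning or not. Section 3 shows that this makes no difference for prefix-independent positional objectives.

**Example 3.** Let Player 1 move from $v$ to $u$ through a chain of $k$ binary choices. At $u$, Player 0 chooses between two edges that lead to winning loops. There are two positional strategies, so $B_W(G,v)$ has two monomials. The $2^k$ occurrences of $u$ can be divided between the two edges in any way, and $P_W(G,v)$ has $2^k+1$ monomials. ⌟

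Finite exponents are written in binary. Following [JYP88], an algorithm is *output-polynomial* if its running time is polynomial in the combined length of input and output. It has *polynomial delay* if it prints each monomial once, and the time before the first monomial, between consecutive ones and after the last is polynomial in the input. Let $\mathrm{Win}(W)$ be the problem of deciding, given $G$ and $v$, whether Player 0 has a winning strategy from $v$.

**Theorem 4 (Dichotomy).** *Assume* P ≠ NP. *For every objective $W$, the following are equivalent.*

1. *$W$ is positional and $\mathrm{Win}(W)$ is in* P.
2. *$B_W$ can be listed with polynomial delay in polynomial space.*
3. *$B_W$ can be computed in output-polynomial time.*

*If $W$ is prefix-independent, they are also equivalent to each of the following.*

4. *$P_W$ can be listed with polynomial delay in polynomial space.*
5. *$P_W$ can be computed in output-polynomial time.*

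The assumption P ≠ NP is needed only to derive positionality from (3) or (5). The proof occupies the next three sections. It uses the following standard way of merging positional strategies.

**Lemma 5.** *Let $W$ be prefix-independent and $F\subseteq E$. Let $D$ be the set of positions from which Player 0 has a positional winning strategy within $F$. There is a set $F_D\subseteq F\cap(D\times D)$, containing exactly one edge out of each position in $D\cap V_0$ and all edges out of $D\cap V_1$, in which every infinite path is winning.*

*Proof.* List such strategies $\mathsf S_1,\dots,\mathsf S_k$, one from each position in $D$. By (F3), all positions occurring in them lie in $D$. For $u\in D$, let $i(u)$ be the least $i$ such that $u$ occurs in $\mathsf S_i$, and put into $F_D$ the edges out of $u$ that $\mathsf S_{i(u)}$ uses. The index $i(u)$ never increases along $F_D$. Hence every infinite path eventually stays in the support of one $\mathsf S_i$, and by (F2) it shares a suffix with a winning play. ∎

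## 3 The Shape of Strategies with Minimal Effort

Throughout this section and the next, we fix $G$ and $v$. A strategy can be wasteful even though none of its plays goes round a redundant cycle.

**Example 6.** Player 1 moves from $v$ to $p$ or $q$. Player 0 has the edges $pq$, $qp$, $po$ and $qo$, and $o$ carries a winning loop. The strategy with plays $vpqo^\omega$ and $vqpo^\omega$ is persistent. Its support contains the cycle $pqp$, and cancelling this cycle leaves the smaller strategy with plays $vpo^\omega$ and $vqo^\omega$. ⌟

We show that cycles in the support account for all absorption, provided that the objective is prefix-independent and positional.

**Definition 7.** For $H\subseteq E$, let $V(H)$ be the set of positions reachable from $v$ in $H$. We call $H$ a *frame* if all its edges start in $V(H)$, and it contains at least one edge out of each position in $V(H)\cap V_0$ and all edges out of $V(H)\cap V_1$.

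A *fork* is a position in $V_0$ with at least two outgoing edges in $H$. A position of $V(H)$ is *late* if it lies on a cycle of $H$ or is reachable in $H$ from one, and *early* otherwise. The frame is *tame* if all forks are early. It is *winning* if all infinite paths from $v$ in $H$ are winning.

Every support of a strategy from $v$ is a frame. The early positions of a frame are closed under predecessors and induce an acyclic graph.

**Definition 8.** A *flow* on a tame frame $H$ is a map $x\colon E\to\mathbb N\cup\{\infty\}$ that is positive exactly on $H$, equals $\infty$ on the edges of $H$ that start at late positions, and satisfies the following equations at every early position $u$:
$$\sum_{uw\in E}x(uw)=\operatorname{in}_x(u)\ \text{ if }u\in V_0,\qquad x(uw)=\operatorname{in}_x(u)\text{ for all }uw\in E\ \text{ if }u\in V_1.$$
Here $\operatorname{in}_x(u)=[u=v]+\sum_{tu\in E}x(tu)$, where $[u=v]$ is $1$ if $u=v$ and $0$ otherwise.

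For early $u$, induction shows that $\operatorname{in}_x(u)$ is at most the number of paths from $v$ to $u$ in $H$, and hence at most $2^{|V|}$. So flows have polynomial length.

**Lemma 9.** *Let $H$ be a tame frame.*

*(a) The flows on $H$ are exactly the profiles of the strategies from $v$ with support $H$.*

*(b) If $x$ is a flow on $H$ and $\mathsf S$ is any strategy from $v$ with $\#\mathsf S\le x$, then $\#\mathsf S=x$.*

*Proof.* We first observe:

(∗) If a strategy from $v$ within $H$ uses all edges of $H$ that start at forks, then its support is $H$, and every edge of $H$ starting at a late position occurs infinitely often.

Indeed, each occurrence of a position that is not a fork uses all its outgoing edges in $H$. Induction along paths from $v$ now shows that all of $H$ is used. Below an occurrence of a position on a cycle there are no forks, so the tree contains all paths in $H$ from there. Infinitely many of these end with any given edge reachable from the cycle.

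(a) For a profile $x$, the number of occurrences of $u$ is $\operatorname{in}_x(u)$. So the profile of a strategy with support $H$ satisfies the equations, and it is a flow by (∗). Conversely, given a flow $x$, build a tree by treating the early positions in topological order. When $u$ is treated, it has exactly $\operatorname{in}_x(u)$ occurrences. If $u\in V_0$, send $x(uw)$ of them to each $w$. If $u\in V_1$, give each of them all its children. At late positions, follow $H$. By (∗), the resulting strategy has profile $x$.

(b) Proceed through the early positions in topological order. If $\#\mathsf S$ and $x$ agree on the edges into $u$, then $u$ has $\operatorname{in}_x(u)<\infty$ occurrences. The equations and $\#\mathsf S\le x$ force agreement on the edges out of $u$. The remaining edges are covered by (∗). ∎

**Theorem 10 (Structure).** *Let $W$ be prefix-independent and positional. A winning strategy is dominant if, and only if, its support is tame. The monomials of $P_W(G,v)$ are exactly the flows on tame winning frames.*

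*Proof.* By Lemma 9, a winning strategy with tame support is dominant, and every flow on a tame winning frame is the profile of such a strategy. It remains to show that the support $H$ of a dominant strategy $\mathsf S$ is tame and winning.

Apply Lemma 5 to $F=\operatorname{Inf}\mathsf S$ to obtain $D$ and $F_D$. By (F1) and (F3), all but finitely many nodes of $\mathsf S$ end in $D$. An *opening* is a finite tree of paths from $v$ whose leaves end in $D$, and whose other nodes end outside $D$ and have children as in a strategy. Cutting $\mathsf S$ at the first visit to $D$ on each play gives an opening $\mathsf T$.

Any opening $\mathsf T'$ can be continued along $F_D$ to a strategy, which is winning by prefix-independence. The continuation uses only edges of $\operatorname{Inf}\mathsf S$ that start in $D$, whereas the edges of an opening start outside $D$. So if $\#\mathsf T'\le\#\mathsf T$, this strategy has profile at most $\#\mathsf S$. Since $\mathsf S$ is dominant, we conclude:

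- the continuation of $\mathsf T$ along $F_D$ has profile $\#\mathsf S$, and hence support $H$;
- no opening has a profile strictly below $\#\mathsf T$.

We claim that the edges used by $\mathsf T$ form no cycle. Suppose that they contain a simple cycle $Z$. Its positions lie outside $D$. A *step* at $u\notin D$ is a single outgoing edge if $u\in V_0$, and the set of all outgoing edges if $u\in V_1$. For an assignment $b$ of natural numbers to steps, put
$$\operatorname{out}_b(u)=\sum_{\mu\text{ a step at }u}b(\mu),\qquad \operatorname{in}_b(u)=[u=v]+\sum_{\mu\text{ contains an edge into }u}b(\mu).$$
If $b$ counts the steps taken in $\mathsf T$, these two numbers agree for all $u\notin D$. Now subtract one from each step that contains an edge of $Z$. At a position on $Z$, this lowers $\operatorname{out}$ by exactly one and $\operatorname{in}$ by at least one. Elsewhere, $\operatorname{out}$ is unchanged and $\operatorname{in}$ does not grow. So the new assignment $b$ satisfies $\operatorname{in}_b(u)\le\operatorname{out}_b(u)$ for all $u\notin D$.

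Use $b$ as a budget to grow a tree from $v$. As long as some leaf ends in a position $u\notin D$, expand it by any step at $u$ whose budget is not used up. Such a step exists, because the current tree has at most $\operatorname{in}_b(u)\le\operatorname{out}_b(u)$ occurrences of $u$ and one of them is still unexpanded. The budget is finite, so the process ends with an opening. Its profile is strictly below $\#\mathsf T$, a contradiction.

The edges of $H$ that start in $D$ belong to $F_D$, so they stay in $D$ and create no fork. By the claim, every cycle of $H$ lies in $D$. Hence all late positions lie in $D$, and $H$ is tame. Every infinite path in $H$ eventually follows $F_D$, so $H$ is winning. ∎

A position that repeats in a play lies on a cycle of the support. Theorem 10 therefore contains the result of [GLN21] that dominant strategies in Büchi games are persistent.

## 4 Listing the Monomials

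The algorithms in this section call a solver for $\mathrm{Win}(W)$. We fix a linear order on $V$.

### 4.1 Positional Strategies

One call suffices to decide whether Player 0 wins from a position within a set $F$. Repeatedly delete every position of $V_0$ that has no edge in $F$ to a remaining position, and every position of $V_1$ that has an edge outside $F$ or to a deleted position. No strategy within $F$ visits a deleted position. What remains of $F$ is empty or an arena, and its strategies are exactly the strategies within $F$.

**Lemma 11.** *Let $W$ be positional. Given $w\in V$ and $F\subseteq E$, the positional winning strategies from $w$ within $F$ can be listed in polynomial space, with polynomial delay and $O(|E|)$ solver calls per delay. If there are none, one call suffices.*

*Proof.* First test whether Player 0 wins from $w$ within $F$. Then search through partial choices $\sigma$ of outgoing edges at positions in $V_0$, starting with the empty one. Consider the positions reachable from $w$ by edges of $\sigma$ and edges of Player 1. If $\sigma$ is defined on all those in $V_0$, print it. Otherwise let $u$ be the least one where it is undefined. For each $uu'\in F$, test whether Player 0 wins from $w$ within $F$ after removing the edges that conflict with $\sigma\cup\{uu'\}$. If so, continue with this extension.

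By (F1), a successful test is witnessed by a positional strategy, whose further choices pass the subsequent tests. So every branch that is entered leads to an output. Different branches disagree at a reachable position and give different strategies, and every positional winning strategy within $F$ is found. The nodes on one branch make at most $|E|$ tests in total, which bounds the delay. ∎

For positional $W$, the minimal supports are exactly the supports of the positional winning strategies, by (F1) and (F2). Thus Lemma 11 lists $B_W(G,v)$.

### 4.2 Adding One Branch at a Time

Let $W$ now be prefix-independent and positional. A *solution* is a flow on a tame winning frame $H$. Its *excess* is $\sum_u(d_u-1)$, where $u$ ranges over the forks and $d_u$ is the out-degree of $u$ in $H$. The excess is at most $|E|$. The solutions of excess zero are the profiles of the positional winning strategies.

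For an early position $u$ of a tame frame $H$, let $U(H,u)$ be the set of positions from which $u$ or a fork is reachable in $H$, possibly by the empty path. This set consists of early positions and is closed under predecessors in $H$. To specify a flow on $H$, it suffices to give positive integers on the edges of $H$ that start in $U(H,u)$, subject to the equations at these positions. The other early positions are not forks, so their equations determine positive outgoing values in topological order.

A fork is *last* if no other fork is reachable from it. In a tame frame no fork lies on a cycle, so if there are forks, then there is a last one. The least last fork is the *pivot*.

**The parent of a solution.** Let $x$ be a solution of positive excess, with frame $H$ and pivot $u$. Let $w_0$ and $w$ be the least and the greatest successor of $u$ in $H$, and let $U=U(H,u)$. No successor of $u$ in $H$ lies in $U$, because $u$ is last and early.

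Obtain $H'$ from $H$ by removing $uw$ and all edges that thereby become unreachable from $v$. This is a tame winning frame. Paths from $v$ into $U$ use no edge out of $u$. Hence $H'$ retains all edges of $H$ that start in $U$, except $uw$, and $U(H',u)=U$.

The *parent* of $x$ is the flow $x'$ on $H'$ with $x'(uw_0)=x(uw_0)+x(uw)$ that agrees with $x$ on the other edges of $H'$ starting in $U$. The equations in $U$ hold because $w_0,w\notin U$. The excess drops by one, so the solutions form a forest of height at most $|E|$.

**The children of a solution.** Let $x'$ be a solution with frame $H'$. For $u\in V_0\cap V(H')$, let $w_0$ denote its least successor in $H'$. Call an edge $uw\in E$ *admissible* if the following hold in $H'$.

- **(A1)** The position $u$ is early, and no fork other than $u$ is reachable from it.
- **(A2)** From every fork $u'<u$, one can reach $u$ or a fork other than $u'$.
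- **(A3)** The position $w$ is greater than all successors of $u$, and $x'(uw_0)\ge2$.

For an admissible edge, put $U=U(H',u)$ and
$$F=\{\,pq\in E : p,q\notin U,\text{ and }pq\in H'\text{ if }p\in V(H')\,\}.$$
An *extension* of $x'$ is a triple $(uw,\mathsf R,t)$, where $uw$ is admissible, $\mathsf R$ is a positional winning strategy from $w$ within $F$, and $t$ is an integer with $1\le t<x'(uw_0)$.

**Lemma 12.** *The children of $x'$ correspond bijectively to its extensions. The child for $(uw,\mathsf R,t)$ is the flow $x$ on $H=H'\cup\{uw\}\cup\operatorname{supp}\mathsf R$ with*
$$x(uw)=t,\qquad x(uw_0)=x'(uw_0)-t,$$
*which agrees with $x'$ on the other edges that start in $U$.*

*Proof.* Take an extension. Clearly $H$ is a frame. We have $w\notin U$ because $\mathsf R$ is within $F$, and $w_0\notin U$ by (A1). No edge of $H$ enters $U$ from outside, and $H$ and $H'$ have the same edges inside $U$. So the positions in $U$ remain early, and reachability between them is unchanged.

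Outside $U$ there is no fork of $H$, since $H'$ has none there and $\mathsf R$ is positional and agrees with $H'$ on $V(H')$. Thus $H$ is tame, its forks are those of $H'$ together with $u$, and $U(H,u)=U$. The stated values therefore define a flow.

Consider an infinite path from $v$ in $H$. If it stays in $H'$, it is winning. Otherwise its first edge outside $H'$ starts in $V(H')$ and must be $uw$. From there on it meets no fork and is a play of $\mathsf R$. So $H$ is winning, by prefix-independence.

By (A1) and (A2), $u$ is the pivot of $H$. By (A3), $w_0$ and $w$ are its least and greatest successors. Removing $uw$ leaves exactly $H'$ reachable, so $x'$ is the parent of $x$. The extension can be recovered from $x$, since $\mathsf R$ is the only strategy from $w$ within $H$.

Conversely, let $x$ be a child of $x'$, with $H,u,w_0,w,U$ as in the definition of the parent. Reachability inside $U$ is the same in $H$ and $H'$, so the choice of the pivot gives (A1) and (A2). Condition (A3) is immediate.

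The positions reachable from $w$ in $H$ lie outside $U$ and are not forks. So there is a unique strategy $\mathsf R$ from $w$ within $H$. It is positional, and it is winning by prefix-independence. Any of its edges that starts in $V(H')$ was retained in $H'$, so $\mathsf R$ is within $F$. Every edge of $H\setminus H'$ other than $uw$ is reachable from $w$. Hence $x$ arises from the extension $(uw,\mathsf R,x(uw))$. ∎

Admissibility does not depend on $\mathsf R$ or $t$. This is what allows us to generate children without ever rejecting one.

**Theorem 13 (Enumeration).** *Let $W$ be prefix-independent and positional. Given a solver for $\mathrm{Win}(W)$, the monomials of $P_W(G,v)$ can be listed in polynomial space, with polynomial delay and $O(|E|^2)$ solver calls per delay.*

*Proof.* By Theorem 10, the monomials are the solutions. Traverse the forest depth-first and print each solution on entering it. Lemma 11 generates the roots. To generate the children of a solution, run through the admissible edges, for each of them through the strategies $\mathsf R$ by Lemma 11, and for each of those through the values of $t$.

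Advancing one generator, or finding that it is exhausted, takes polynomial time and $O(|E|)$ calls, since an admissible edge without any $\mathsf R$ costs one call. The stack holds at most $|E|+2$ generators of polynomial size. Each is advanced at most once between consecutive outputs. ∎

## 5 Objectives that Need Memory

### 5.1 The Switch

Let $\Phi$ be a CNF formula with variables $p_1,\dots,p_n$ and non-empty clauses $c_1,\dots,c_m$, where $n,m\ge1$. The *switch* for $\Phi$ is the following acyclic graph, with entry $z$ and exits $o_1,o_2$. It has a position for every clause and for each of the $2n$ literals.

| Position | Owner | Successors |
|---|---|---|
| $z$ | 0 | $a,\ b$ |
| $a$ | 1 | $o_1,\ s_1$ |
| $b$ | 1 | $o_2,\ s_1,\dots,s_n$ |
| $s_i$ | 0 | $t_i,\ r_i$ |
| $t_i$ | 1 | $p_i,\ \bar p_i$ |
| $r_i$ for $i<n$ | 1 | $o_1,\ s_{i+1}$ |
| $r_n$ | 1 | $o_1,\ c_1,\dots,c_m$ |
| $c_j$ | 0 | the literals of $c_j$ |
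| a literal | 0 | $o_1,\ o_2$ |

A set of its edges *forces* $o_k$ if Player 0 has a strategy from $z$ within this set all of whose plays end in $o_k$. The set is *good* if it forces both exits. The idea is that the edges needed to force $o_2$ come for free when Player 0 forces $o_1$.

**Lemma 14.** *There are exactly $n$ minimal good sets if $\Phi$ is unsatisfiable, and more than $n$ otherwise.*

*Proof.* To force $o_2$, Player 0 must move from $z$ to $b$, from every $s_i$ to $t_i$, and from every literal to $o_2$. Let $N$ be the support of this strategy.

To force $o_1$, she must move from $z$ to $a$, and from every literal that is reached to $o_1$. Let $K_i$ consist of $za$, the edges out of $a$, and, for all $h\le i$, the edge $s_hr_h$ and the edges out of $r_h$. She has two kinds of strategies.

- She moves to $t_i$ at some $s_i$. Outside $N$, this uses the edges $A_i=K_{i-1}\cup\{p_io_1,\bar p_io_1\}$.
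- She proceeds to $r_n$ and selects a literal $\lambda(j)$ in each clause $c_j$. Outside $N$, this uses $A_\lambda=K_n\cup\{c_j\lambda(j),\ \lambda(j)o_1 : j\le m\}$.

The good sets are thus the supersets of the sets $N\cup A_i$ and $N\cup A_\lambda$. The $A_i$ are pairwise incomparable and contain no $A_\lambda$, so they give $n$ minimal good sets. Further, $A_i\subseteq A_\lambda$ holds precisely if $\lambda$ selects both $p_i$ and $\bar p_i$. Hence there is another minimal good set precisely if some $\lambda$ selects no complementary literals. ∎

### 5.2 Arenas in which Every Edge is Needed

The second part of the next lemma uses a standard reduction for prefix-independent objectives (cf. [Kop06]).

**Lemma 15.** *Let $W$ be an objective that is not positional. There is an arena $G_0$ with a position $v_0$ such that Player 0 wins from $v_0$, every winning strategy from $v_0$ uses all edges, and some position $z\in V_0$ has at least two successors. If $W$ is prefix-independent, we may require that every winning strategy from any position uses all edges.*

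*Proof.* Choose $G_0$ and $v_0$, with as few edges as possible, such that Player 0 wins from $v_0$ but not positionally. By (F1), the support of a winning strategy from $v_0$ is another such arena, so it contains all edges. The strategy is not positional, which gives $z$.

Now let $W$ be prefix-independent. Take an arena $G$ in which Player 0 wins from some position $v$ but not positionally, and apply Lemma 5 with $F=E$. Then $v\notin D$. If a position in $V_0$ has an edge into $D$, or a position in $V_1$ has all its edges into $D$, it belongs to $D$, because play can continue along $F_D$. So deleting $D$ leaves an arena, in which Player 0 has lost none of her moves and still wins from $v$. She has no positional winning strategy from any position there, since together with $F_D$ it would give one in $G$.

Among all arenas in which Player 0 wins from some position, but from none positionally, choose $G_0$ with as few edges as possible. The support of any winning strategy is again such an arena, and we conclude as before. ∎

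### 5.3 The Reduction

**Theorem 16 (Hardness).** *Let $W$ be any objective that is not positional. From a CNF formula $\Phi$ with $n$ variables one can compute, in polynomial time, an arena $G_\Phi$ with $O(|\Phi|)$ edges and a position $v_0$ such that $B_W(G_\Phi,v_0)$ has exactly $n$ monomials if $\Phi$ is unsatisfiable, and more otherwise. If $W$ is prefix-independent, then $P_W(G_\Phi,v_0)$ has the same monomials, with all non-zero exponents equal to $\infty$.*

*Proof.* Fix $G_0$, $v_0$ and $z$ as in Lemma 15. They do not depend on $\Phi$. Split the successors of $z$ into two non-empty sets $Y_1,Y_2$. To obtain $G_\Phi$, replace the edges out of $z$ by the switch for $\Phi$. Its new positions are uncoloured. Each exit $o_k$ belongs to Player 0 and has edges to the positions in $Y_k$. Every cycle projects to a closed walk of $G_0$, so $G_\Phi$ is an arena. We identify $o_ky$ with the edge $zy$ of $G_0$, and call the edges of $G_0$ *old*.

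*Claim.* Player 0 wins from $v_0$ within $F$ if, and only if, $F$ contains all old edges and its edges in the switch form a good set.

If $F$ has these properties, she follows a winning strategy for $G_0$. Whenever that strategy moves from $z$ to some $y\in Y_k$, she forces $o_k$ and then moves to $y$.

Conversely, let $\mathsf S$ be winning within $F$. Working down from the root, keep at each occurrence of $z$ just one of the paths of $\mathsf S$ through the switch, and contract it with the next edge to an edge of $G_0$. However these paths are selected, we obtain a strategy in $G_0$ whose colour sequences all occur in $\mathsf S$. It is winning and therefore uses every edge of $G_0$. In particular, $F$ contains all old edges.

If $F$ did not force $o_1$, then at every occurrence of $z$ some path of $\mathsf S$ through the switch would end in $o_2$. Selecting these paths would give a winning strategy in $G_0$ that never moves from $z$ to $Y_1$, which is impossible. The same argument applies with the exits exchanged. This proves the claim, and Lemma 14 gives the assertion about $B_W$.

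Now let $W$ be prefix-independent. By the stronger form of Lemma 15, the "only if" part of the claim holds with any position of $G_0$ in place of $v_0$. Let $\mathsf S$ be winning from $v_0$. Infinitely many of its nodes end in positions of $G_0$, so by (F3) Player 0 wins from one such position within $\operatorname{Inf}\mathsf S$. By both directions of the claim, she also wins from $v_0$ within $\operatorname{Inf}\mathsf S$.

Thus $\operatorname{Inf}\mathsf S$ contains a minimal support, for every winning $\mathsf S$. In particular, a winning strategy with minimal support uses all its edges infinitely often, and every winning profile lies above the profile of such a strategy. ∎

*Proof of Theorem 4.* Lemma 11 gives (1) ⇒ (2), and for prefix-independent $W$, Theorem 13 gives (1) ⇒ (4). The implications (2) ⇒ (3) and (4) ⇒ (5) are immediate.

Assume (3), or assume (5) with $W$ prefix-independent. Player 0 has no winning strategy exactly if the polynomial is $0$. To decide $\mathrm{Win}(W)$ in polynomial time, run the algorithm for as long as its time bound allows for this output.

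Suppose that $W$ is not positional. Run the algorithm on $G_\Phi$ for as long as its time bound allows for $n$ monomials of the form given in Theorem 16. This takes polynomial time, and $\Phi$ is unsatisfiable exactly if the algorithm halts with $n$ monomials. Hence P = NP. ∎

Since $G_\Phi$ has linearly many edges, the same argument gives an exponential bound under the Exponential Time Hypothesis, by the Sparsification Lemma [IPZ01]. For each non-positional $W$ there is then a $\delta>0$ such that $B_W$ cannot be computed in time $2^{\delta|E|}$ times a polynomial in the input and output. If $W$ is prefix-independent, the same holds for $P_W$.

### 5.4 Consequences

**Corollary 17.** *The strategy polynomial can be listed with polynomial delay in polynomial space for Büchi, co-Büchi, parity and Rabin objectives over a fixed finite set of colours, and for non-negative mean payoff with a fixed finite set of integer weights. Unless* P = NP, *it cannot be computed in output-polynomial time for the conjunction of two Büchi objectives, or for the conjunction of a Büchi objective with non-negative mean payoff over the weights $\pm1$.*

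*Proof.* All these objectives are prefix-independent. Those in the first list are positional and solvable in polynomial time [Zie98, EM79, ZP96]. For each of the other two, take one position of Player 0 with two cycles through it, each satisfying only one conjunct, such that alternating between them wins. ∎

Recent preprints give polynomial-time algorithms for parity and mean-payoff games in general (see [Com26] and the references there). With these as solvers, Theorem 13 also covers unbounded priorities and binary weights.

For a fixed ω-regular objective, $\mathrm{Win}(W)$ is always in P, so condition (1) of Theorem 4 reduces to positionality. Casares and Ohlmann [CO24] showed that this can be decided in polynomial time from a deterministic parity automaton.

We also obtain, without any complexity assumption, the range of prefix-independent objectives for which the persistence result of [GLN21] holds.

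**Corollary 18.** *A prefix-independent objective is positional if, and only if, all its dominant strategies in all arenas are persistent.*

*Proof.* One direction follows from Theorem 10. If $W$ is not positional, take a dominant strategy from $v_0$ in the arena given by the stronger form of Lemma 15, and suppose that it is persistent. Choose a node whose path contains moves from as many positions of $V_0$ as possible. Below this node, every choice of Player 0 repeats a choice on that path. The subtree is therefore a positional winning strategy, but it must use all edges out of $z$. ∎

## 6 Limits of the Algorithm

### 6.1 Objectives that Depend on Prefixes

Consider the colours $\uparrow$, $\downarrow$ and $?$, and a flag that is initially down. The colour $\uparrow$ raises the flag and $\downarrow$ lowers it. Let $W_{\mathrm{flag}}$ consist of the sequences in which $?$ occurs only while the flag is up.

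This is an ω-regular safety objective. It is positional: a raised flag is never worse than a lowered one, so at each position Player 0 can always take a move that is winning for the lowest state of the flag with which she wins there. Its support polynomial can therefore be listed with polynomial delay.

**Theorem 19.** *Unless* P = NP, *the strategy polynomial for $W_{\mathrm{flag}}$ cannot be computed in output-polynomial time.*

*Proof.* For a formula $\Phi$ as before, take the following arena with initial position $s_1$. The index $i$ ranges over $1,\dots,n$.

| Position | Owner | Colour | Successors |
|---|---|---|---|
| $s_i$ | 0 | | $t_i,\ r_i$ |
| $r_i$ for $i<n$ | 1 | $\downarrow$ | $s_{i+1}$ |
| $r_n$ | 1 | $\uparrow$ | $s_n$ |
| $t_i$ | 1 | | $p_i,\ \bar p_i$ |
| $p_i$ and $\bar p_i$ | 0 | | $o,\ q_i$ |
| $q_i$ | 1 | $?$ | $s_{i-1}$ |
| $s_0$ | 1 | $\downarrow$ | $c_1,\dots,c_m$ |
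| $c_j$ | 0 | | the literals of $c_j$ |
| $o$ | 1 | $\downarrow$ | $o$ |

Let $\mathsf T_i$ climb to $s_i$, move to $t_i$, and send both literals to $o$. Let $\mathsf T_\infty$ climb to $s_n$ and cycle through $r_n$ forever. These $n+1$ strategies are positional and winning, so by (F2) their profiles are monomials. We show that there is a further monomial exactly if $\Phi$ is satisfiable. The theorem then follows by running an output-polynomial algorithm with a time limit, as before.

Given a satisfying assignment, Player 0 climbs to $s_n$, visits $r_n$ once, and then moves from each $s_i$ to $t_i$. After $t_i$, she sends the true literal to $o$ and the false one to $q_i$. In each clause she selects a true literal and then moves to $o$. This strategy is winning. It uses $r_n$ only once and never uses both $p_io$ and $\bar p_io$, so none of the $n+1$ monomials absorbs it.

Conversely, let $\mathsf S$ be a winning strategy that none of them absorbs. No play can visit a position $q_i$ before it visits $r_n$. Since $\mathsf S$ differs from all $\mathsf T_i$, it must climb the whole chain to $r_n$. Since $\mathsf T_\infty$ does not absorb it, $r_n$ has only finitely many occurrences. Since $\mathsf T_i$ does not absorb it, we have for all $i$:

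(†) If $\mathsf S$ uses $s_it_i$, then it does not use both $p_io$ and $\bar p_io$.

So after every occurrence of $t_i$, one of the two literals continues to $q_i$. In particular, $t_i$ occurs only with the flag up.

Take an occurrence of $r_n$ with no other below it. Below this node, Player 0 never moves to any $r_i$: this would lower the flag, and she would then have to enter some $t_j$ before it could be raised. Hence there is a play that descends through $t_n,\dots,t_1$ to $s_0$, and all edges $s_it_i$ are used. At $s_0$ the flag is lowered, so the literal she selects in each clause must continue to $o$. By (†), no two of these literals are complementary. Thus $\Phi$ is satisfiable. ∎

### 6.2 Tracking Fewer Edges

To track only some edges, one replaces all other indeterminates by $1$ [GLN21]. This never increases the number of monomials, but it destroys the bound in terms of the output. The argument resembles hardness proofs for multiobjective shortest paths [BEMM17].

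**Proposition 20.** *It is NP-hard to compute the polynomial of a Büchi game with two tracked edges, even on instances where it has at most three monomials.*

*Proof.* Consider games that are acyclic apart from a final winning loop, which is entered by two edges labelled $X$ and $Y$. Along untracked edges, a position of Player 0 adds the values of its successors and a position of Player 1 multiplies them. Intermediate positions allow repeated factors. So these games can simulate any circuit of sums and products over $X$ and $Y$.

Take a Subset Sum instance $a_1,\dots,a_k$ with total $A$ and target $0<b<A$. Repeated squaring gives a game of polynomial size with value
$$X^{b+1}+Y^{A-b+1}+\prod_{i=1}^k\big(X^{a_i}+Y^{a_i}\big).$$
The product consists of the monomials $X^sY^{A-s}$ for the subset sums $s$. The first summand absorbs those with $s>b$, and the second those with $s<b$. A third monomial remains exactly if $b$ is a subset sum. ∎

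## 7 Conclusion

The strategy polynomial of a Büchi game can be computed with polynomial delay. All the information that [GLN21] extracts efficiently from this polynomial is therefore available, starting from the game, in time polynomial in the sizes of the game and the polynomial. Unless P = NP, the same is possible for a prefix-independent objective exactly when it is positional and solvable in polynomial time. Without exponents, this criterion applies to every objective.

Two cases remain open. We have not classified the strategy polynomials of objectives that depend on prefixes, and Theorem 19 shows that a different criterion will be needed for them, even in the ω-regular case. Further, the switch uses uncoloured positions and choices of both players. Our general lower bound thus does not cover one-player arenas, or fully coloured arenas for objectives in which no colour can stand in for an uncoloured position.
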